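# Personalized Multi-tier Federated Learning: Convergence from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PerMFL method of Banerjee, Dadras, Yurtsever and Bhuyan trains device, team and global models in three nested loops. We give a short proof of its linear rate for smooth strongly convex losses. The proof measures the distance of each model from its own optimal value. By the triangle inequality, these distances are bounded by a scalar copy of the algorithm, and one geometric series, used twice, gives the rate. No property of Moreau envelopes is needed. The same two lemmas lead to the $O(1/T)$ rate for non-convex losses, with inner loops of length $O(\log T)$.

## 1 Introduction

In multi-tier federated learning (FL), devices report to team servers, and team servers report to a global server. PerMFL [1] keeps a separate model at every node of this tree and couples neighboring models by quadratic penalties. The main theorem of [1] gives linear convergence for smooth strongly convex losses when the inner loops are long enough. A companion theorem covers non-convex losses.

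The analysis in [1] treats the upper two loops as inexact gradient methods on nested Moreau envelopes. It uses the differentiability, smoothness and strong convexity of those envelopes. It then proves a separate convergence theorem for each tier in each setting, six in all, and matches their error tolerances. We show that most of this can be omitted.

The **contributions** of this paper are:

1. We prove the main theorem from the contraction of one gradient step, the triangle inequality and a geometric series. The whole proof is Appendices A and B. It allows team and server step sizes twice as large as the proof in [1] does, and it places no restriction on the penalties.
2. We derive the non-convex theorem from the same lemmas, with inner loops of logarithmic rather than linear length.
3. We resolve an ambiguity in [1], whose printed theorems use one letter for both the server step size and a rescaling of it (Remark 1).

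## 2 Related Work

**Envelope-based analyses.** Moreau envelopes are used for personalized FL in pFedMe [2]. Liu et al. [3] nest two envelopes for a different algorithm, and the constant $\mu$ below already appears there. Lyu, Hanzely and Kolar [4] study a hierarchical quadratic penalty for known clusters. Apart from [1], the closest analysis is by Mishchenko, Hanzely and Richtárik [5]. For a single tier, they show that finitely many inner steps give a geometrically small gradient error, and hence convergence to a neighborhood of the solution. Our bounds (8) and (15) are two-tier counterparts of theirs. Their proofs work with the envelopes, and their non-convex result assumes uniformly bounded heterogeneity. We know of no proof for PerMFL other than the one in [1].

**Comparison arguments.** Bounding several error norms by a nonnegative linear recursion is a classical idea [6, 7], and it is common in distributed optimization [8]. The contraction of a gradient step [9] and the descent inequality for biased gradients [10] are also standard.

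**Motivation.** The proof in [1] compares each inner iterate with the solution of its current subproblem, a point that moves whenever the parent model moves. We compare all three tiers with one fixed configuration. The team and server updates are then just convex combinations, and the losses enter only at the devices.

## 3 PerMFL

### 3.1 Formulation

There are $M$ teams, and team $i$ has $N_i$ devices with losses $f_{i,j}:\mathbb R^d\to\mathbb R$. Write $\operatorname{avg}_i=\frac1M\sum_{i=1}^M$ and $\operatorname{avg}_j=\frac1{N_i}\sum_{j=1}^{N_i}$. For penalties $\lambda,\gamma>0$, let

$$
P(x,w,\theta)=\operatorname{avg}_i\operatorname{avg}_j\Big(f_{i,j}(\theta_{i,j})+\frac\lambda2\|\theta_{i,j}-w_i\|^2+\frac\gamma2\|w_i-x\|^2\Big),
\qquad \phi(x)=\min_{w,\theta}P(x,w,\theta). \tag{1}
$$

Minimizing first over $\theta$ and then over $w$ shows that $\phi$ is the objective of [1]. The method has positive step sizes $\alpha_{i,j},\eta_i,\beta$ and loop lengths $L,K,T\ge1$.

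**Device-level updates.** From $\theta_{i,j}^{t,k,0}=w_i^{t,k}$, for $0\le l<L$,

$$
\theta_{i,j}^{t,k,l+1}=(1-\alpha_{i,j}\lambda)\theta_{i,j}^{t,k,l}-\alpha_{i,j}\nabla f_{i,j}(\theta_{i,j}^{t,k,l})+\alpha_{i,j}\lambda\, w_i^{t,k}. \tag{2}
$$

**Team-level updates.** From $w_i^{t,0}=x^t$, for $0\le k<K$,

$$
w_i^{t,k+1}=(1-\eta_i\lambda-\eta_i\gamma)w_i^{t,k}+\eta_i\gamma\,x^t+\eta_i\lambda\operatorname{avg}_j\theta_{i,j}^{t,k,L}. \tag{3}
$$

**Server-level updates.** For $0\le t<T$,

$$
x^{t+1}=(1-\beta\gamma)x^t+\beta\gamma\operatorname{avg}_i w_i^{t,K}. \tag{4}
$$

### 3.2 Convergence guarantees

Under the hypotheses of either theorem below, $P(y,\cdot,\cdot)$ has a unique minimizer $(w(y),\theta(y))$ for every $y$ (Appendix A). With $g_{i,j}(y)=\nabla f_{i,j}(\theta_{i,j}(y))$, its optimality conditions are

$$
\lambda\big(w_i(y)-\theta_{i,j}(y)\big)=g_{i,j}(y),\qquad
\gamma\big(y-w_i(y)\big)=\operatorname{avg}_j g_{i,j}(y). \tag{5}
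$$

Put $G(y)=\max_{i,j}\|g_{i,j}(y)\|$. Each theorem involves $G$ at a single point, so there is no heterogeneity assumption.

The inner loop lengths enter only through

$$
\epsilon=\max_{i,j}\max\big\{(1-\alpha_{i,j}\lambda/2)^L,\ (1-\eta_i\gamma/2)^K\big\}. \tag{6}
$$

For the step sizes below, $\epsilon<1$. Moreover, $\epsilon\le e^{-\tau}$ as soon as

$$
K\ge\frac{2\tau}{\gamma\min_i\eta_i},\qquad L\ge\frac{2\tau}{\lambda\min_{i,j}\alpha_{i,j}}. \tag{7}
$$

**Theorem 1 (Strongly convex).** *Let every $f_{i,j}$ be $L_f$-smooth and $\mu_f$-strongly convex. Let $\alpha_{i,j}\le\frac1{L_f+\lambda}$, $\eta_i\le\frac1{\lambda+\gamma}$ and $\beta\le\frac1\gamma$. Let $x^*$ minimize $\phi$, and put*

$$
\mu=\frac{\lambda\gamma\mu_f}{\lambda\mu_f+\gamma\mu_f+\lambda\gamma},\qquad \hat\mu=(1-\epsilon)^2\mu .
$$

*Then, for all $K,L,T\ge1$,*

$$
\|x^T-x^*\|\le(1-\beta\hat\mu)^T\|x^0-x^*\|+\frac{2\epsilon\,G(x^*)}{\hat\mu}. \tag{8}
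$$

*In particular, if $x^0\ne x^*$ and (7) holds with $\tau=\frac{\beta\mu}{2}T+\ln\big(4+\frac{10\,G(x^*)}{\mu\|x^0-x^*\|}\big)$, then*

$$
\|x^T-x^*\|^2\le2\Big(1-\frac{\beta\mu}2\Big)^T\|x^0-x^*\|^2. \tag{9}
$$

*Proof sketch.* The minimizer of $P$ is left unchanged by each of (2), (3) and (4). Subtracting it and taking norms gives three scalar recursions. The first two have the same form and are solved by one geometric series. Appendix B gives the full proof.

**Theorem 2 (Non-convex).** *Let every $f_{i,j}$ be $L_f$-smooth, with $\gamma>2\lambda>4L_f$ and $\Delta=\phi(x^0)-\inf\phi<\infty$. Let $\alpha_{i,j}\le\frac1\lambda$, $\eta_i\le\frac1{\lambda+\gamma}$ and $\beta\le\frac1\gamma$. If $\epsilon\le\frac1{5T}$ and $\tilde t$ is uniform on $\{0,\dots,T-1\}$, then*

$$
\mathbb E\|\nabla\phi(x^{\tilde t})\|^2\le\frac{2\Delta}{\beta T}+18\,\epsilon^2G(x^0)^2. \tag{10}
$$

*In particular, if $\Delta>0$ and (7) holds with $\tau=\ln\big(5T+3G(x^0)\sqrt{\beta T/\Delta}\,\big)$, then $\mathbb E\|\nabla\phi(x^{\tilde t})\|^2\le\frac{4\Delta}{\beta T}$.*

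*Proof sketch.* The same scalar recursions, centered at $x^t$, bound the error in the server's gradient by $3\epsilon G(x^t)$. The function $G$ grows at most linearly in the distance traveled, and the descent inequality absorbs this growth. Appendix C gives the full proof.

Both theorems include the regime $K=\Omega(T)$, $L=\Omega(K)$ of [1]. In the cases $x^0=x^*$ and $\Delta=0$, the thresholds for $K$ in [1] are not finite, while (8) and (10) still apply.

**Remark 1 (The statements in [1]).** Appendix B of [1] concludes with (9), for $\beta\le\frac1{2\gamma}$. Partway through that proof, the quantity $\beta'=\beta\mu/2$ is renamed $\beta$. This produces the form printed as Theorem 1 of [1]:

$$
\|x^T-x^*\|^2\le2(1-\beta')^T\|x^0-x^*\|^2,\qquad \beta'\le\frac\mu{4\gamma}.
$$

Likewise, Appendix C of [1] concludes with $4\Delta/(\beta T)$ for $\beta\le1/\gamma$. With $\beta'=\beta/4$, this is the printed bound $\Delta/(\beta'T)$ for $\beta'\le1/(4\gamma)$. Theorems 1 and 2 contain both results in full.

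If $\beta'$ is instead read as the step size in (4), both printed bounds are false in general. Appendix D gives counterexamples. It also proves the first bound, read this way, for exactly those parameters for which it is true, and the second with the factor $32/31$. Nothing else in the paper depends on Appendix D.

## 4 Conclusions

Measured from the minimizer of the joint objective, the errors of PerMFL are dominated by the same algorithm run on a one-dimensional quadratic, up to the cost of restarting the inner loops. That cost decays geometrically in the loop lengths. This gives the linear rate directly, and it also supplies the gradient estimate needed for non-convex losses.

## A Preliminaries and Supporting Lemmas

The minimizers used in Section 3.2 exist and are unique. In Theorem 1, $P$ is strongly convex in all its variables. In Theorem 2, $P(y,\cdot,\cdot)$ is strongly convex, because $f_{i,j}+\frac{L_f}2\|\cdot\|^2$ is convex and

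$$
\lambda\|\theta-w\|^2+\gamma\|w\|^2-L_f\|\theta\|^2\ge(\lambda-2L_f)\|\theta-w\|^2+(\gamma-2L_f)\|w\|^2 .
$$

We use one textbook fact [9].

**Proposition 1 (Gradient step).** *Let $p$ be $a$-strongly convex and $a'$-smooth, in the sense that*

$$
\tfrac a2\|z\|^2\le p(y+z)-p(y)-\langle\nabla p(y),z\rangle\le\tfrac{a'}2\|z\|^2\quad\text{for all }y,z.
$$

*For $s>0$, the map $y\mapsto y-s\nabla p(y)$ is Lipschitz with constant $\max\{|1-sa|,|1-sa'|\}$.*

*Proof.* If $p$ is $C^2$, the Jacobian of the map is symmetric with spectrum in $[1-sa',1-sa]$. In general, mollify $p$. This preserves the hypothesis, and the gradients converge pointwise. ∎

Fix a reference point $y$ and a round $t$, and define the distances

$$
X^t=\|x^t-y\|,\qquad W_i^k=\|w_i^{t,k}-w_i(y)\|,\qquad \Theta_{i,j}^{k,l}=\|\theta_{i,j}^{t,k,l}-\theta_{i,j}(y)\|.
$$

**Lemma 1 (Comparison).** *Put $m=\mu_f$ in the setting of Theorem 1, and $m=-\lambda/2$ in the setting of Theorem 2. Then*

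$$
\Theta_{i,j}^{k,l+1}\le(1-\alpha_{i,j}\lambda-\alpha_{i,j}m)\,\Theta_{i,j}^{k,l}+\alpha_{i,j}\lambda W_i^k,
\qquad \lambda(\Theta_{i,j}^{k,0}-W_i^k)\le G(y), \tag{11}
$$

$$
W_i^{k+1}\le(1-\eta_i\gamma)W_i^k+\eta_i\gamma X^t+\eta_i\operatorname{avg}_j\lambda(\Theta_{i,j}^{k,L}-W_i^k),
\qquad \gamma(W_i^0-X^t)\le G(y). \tag{12}
$$

*Proof.* The map $\theta\mapsto(1-\alpha_{i,j}\lambda)\theta-\alpha_{i,j}\nabla f_{i,j}(\theta)$ is Lipschitz with constant $1-\alpha_{i,j}\lambda-\alpha_{i,j}m$. In the first setting, this is Proposition 1 for $f_{i,j}+\frac\lambda2\|\cdot\|^2$. In the second, it follows from the triangle inequality, since $\alpha_{i,j}\lambda\le1$ and $L_f<\lambda/2$.

By (5), equations (2) and (3) remain true when every iterate is replaced by its reference value $y$, $w_i(y)$ or $\theta_{i,j}(y)$. Subtract these identities from (2) and (3) and take norms. The coefficients in (3) are nonnegative, so we obtain the two recursions.

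The starting values satisfy $\Theta_{i,j}^{k,0}\le W_i^k+\|w_i(y)-\theta_{i,j}(y)\|$ and $W_i^0\le X^t+\|y-w_i(y)\|$. By (5), these two norms are at most $G(y)/\lambda$ and $G(y)/\gamma$. ∎

**Lemma 2 (Geometric series).** *Let $\sigma,s>0$ and $v,b,G\ge0$. Let $m\ge-\sigma/2$, $s(\sigma+m)\le1$ and $(1-s\sigma/2)^n\le\epsilon$. Suppose that*

$$
u_{k+1}\le(1-s\sigma-sm)u_k+s\sigma v+sb\quad(0\le k<n),\qquad \sigma(u_0-v)\le G.
$$

*Then*

$$
\sigma(u_n-v)\le
\begin{cases}
-(1-\epsilon)\dfrac{\sigma m}{\sigma+m}\,v+b+\epsilon G&\text{if } m\ge0,\\[2mm]
\sigma v+2b+\epsilon G&\text{if } m=-\sigma/2.
\end{cases}
$$

*Proof.* The numbers $z_k=\sigma(u_k-v)$ satisfy $z_{k+1}\le(1-s\sigma-sm)z_k+s\sigma(b-mv)$. Summing the geometric series gives

$$
z_n\le(1-r)\frac{\sigma}{\sigma+m}(b-mv)+rG,\qquad r=(1-s\sigma-sm)^n\in[0,\min\{\epsilon,1\}]. \tag{13}
$$

The factor $\frac\sigma{\sigma+m}$ is at most $1$ in the first case and equals $2$ in the second. ∎

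## B Convergence of PerMFL (strongly convex case)

*Proof of Theorem 1.* Take $y=x^*$ and $G=G(x^*)$. Put $\mu_F=\frac{\lambda\mu_f}{\lambda+\mu_f}$, so that $\mu=\frac{\gamma\mu_F}{\gamma+\mu_F}$. Since $\mu_f\le L_f$ and $\mu_F\le\lambda$, the condition $s(\sigma+m)\le1$ holds in both uses of Lemma 2 below.

**Device level.** Apply Lemma 2 to (11) with $(\sigma,s,m,v,b)=(\lambda,\alpha_{i,j},\mu_f,W_i^k,0)$:

$$
\lambda(\Theta_{i,j}^{k,L}-W_i^k)\le-(1-\epsilon)\mu_FW_i^k+\epsilon G.
$$

**Team level.** Insert this in (12), and apply Lemma 2 with $(\sigma,s,m,v,b)=(\gamma,\eta_i,(1-\epsilon)\mu_F,X^t,\epsilon G)$. Here $\frac{\gamma m}{\gamma+m}\ge(1-\epsilon)\mu$, so

$$
\gamma(W_i^K-X^t)\le-\hat\mu X^t+2\epsilon G.
$$

**Server level.** The condition $\nabla_xP=0$ at the minimizer of $P$ reads $x^*=\operatorname{avg}_iw_i(x^*)$. Subtract $x^*$ from (4) and take norms. Since $\beta\gamma\le1$,

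$$
X^{t+1}\le X^t+\beta\operatorname{avg}_i\gamma(W_i^K-X^t)\le(1-\beta\hat\mu)X^t+2\beta\epsilon G.
$$

As $0<\beta\hat\mu<1$, iterating this inequality proves (8).

**Choice of $K$ and $L$.** Let $\rho=1-\beta\mu/2$. Since $\beta\mu<1$, we have $\rho\ge e^{-\beta\mu}$. The stated $\tau$ therefore gives $\epsilon\le\frac14$ and $10\epsilon G\le\mu\rho^{T/2}X^0$. Hence $\hat\mu\ge\mu/2$, and (8) yields

$$
X^T\le\rho^TX^0+\frac{4\epsilon G}{\mu}\le1.4\,\rho^{T/2}X^0.
$$

Squaring proves (9). ∎

## C Convergence of PerMFL (non-convex case)

Theorem 2 is a statement about $\nabla\phi$, so we first identify this gradient. Facts of this kind are known for Moreau envelopes [5, Lemma 1]. We give a direct proof.

**Lemma 3.** *If the losses are $L_f$-smooth and $\gamma>2\lambda>4L_f$, then $G$ is $\gamma$-Lipschitz, $\nabla\phi(y)=\gamma(y-\operatorname{avg}_iw_i(y))$, and*

$$
\phi(y+z)\le\phi(y)+\langle\nabla\phi(y),z\rangle+\frac{L_f}2\|z\|^2. \tag{14}
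$$

*Proof.* By (5), $\theta_{i,j}(y)=y-\frac1\gamma\operatorname{avg}_{j'}g_{i,j'}(y)-\frac1\lambda g_{i,j}(y)$. So $D=\max_{i,j}\|g_{i,j}(y+z)-g_{i,j}(y)\|$ satisfies

$$
D\le L_f\big(\|z\|+D/\gamma+D/\lambda\big)\le L_f\|z\|+\tfrac34D.
$$

Thus $D\le4L_f\|z\|\le\gamma\|z\|$. It follows that $G$ and $g=\operatorname{avg}_i\operatorname{avg}_jg_{i,j}$ are $\gamma$-Lipschitz.

Now translate every model in $(y,w(y),\theta(y))$ by $z$. The penalties in $P$ do not change, so smoothness of the losses gives

$$
\phi(y+z)-\phi(y)-\langle g(y),z\rangle\le\tfrac{L_f}2\|z\|^2.
$$

Exchanging $y$ and $y+z$ bounds the same expression from below by $-(\gamma+L_f/2)\|z\|^2$. Hence $\nabla\phi=g$, and (5) gives the stated formula. ∎

*Proof of Theorem 2.* Write (4) as $x^{t+1}=x^t-\beta\hat g^t$, where $\hat g^t=\gamma(x^t-\operatorname{avg}_iw_i^{t,K})$. In round $t$, take the reference point $y=x^t$, so that $X^t=0$.

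**Device level.** Apply Lemma 2 to (11) with $(\sigma,s,m,v,b)=(\lambda,\alpha_{i,j},-\lambda/2,W_i^k,0)$:

$$
\lambda(\Theta_{i,j}^{k,L}-W_i^k)\le\lambda W_i^k+\epsilon G(x^t)\le\tfrac\gamma2W_i^k+\epsilon G(x^t).
$$

**Team level.** Insert this in (12), and apply Lemma 2 with $(\sigma,s,m,v,b)=(\gamma,\eta_i,-\gamma/2,0,\epsilon G(x^t))$. We get $\gamma W_i^K\le3\epsilon G(x^t)$. By Lemma 3,

$$
\|\hat g^t-\nabla\phi(x^t)\|\le3\epsilon\,G(x^t). \tag{15}
$$

**Server level.** Define

$$
A=\sum_{t<T}\|\nabla\phi(x^t)\|^2,\qquad S=\sum_{t<T}\|\hat g^t\|^2,\qquad R=\sum_{t<T}\|\hat g^t-\nabla\phi(x^t)\|^2 .
$$

Sum (14) over the steps $z=-\beta\hat g^t$, and use $2\sum_{t<T}\langle\nabla\phi(x^t),\hat g^t\rangle=A+S-R$. This gives

$$
A+(1-\beta L_f)S\le\frac{2\Delta}\beta+R. \tag{16}
$$

Since $G$ is $\gamma$-Lipschitz and $\beta\gamma\le1$, we have $G(x^t)\le G(x^0)+\sum_{t'<t}\|\hat g^{t'}\|\le G(x^0)+\sqrt{TS}$. So (15) gives

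$$
R\le18\epsilon^2T\,G(x^0)^2+18\epsilon^2T^2S. \tag{17}
$$

Finally, $18\epsilon^2T^2\le\frac{18}{25}<\frac34\le1-\beta L_f$. We may therefore insert (17) in (16) and drop the terms in $S$. Dividing by $T$ proves (10). The stated $\tau$ ensures both $\epsilon\le\frac1{5T}$ and $18\epsilon^2G(x^0)^2\le\frac{2\Delta}{\beta T}$. ∎

## D Discussion on the Printed Bounds

Here we read the letter $\beta$ in the printed theorems of [1] as the step size in (4). Put

$$
h(a)=\Big(\frac1a+\frac1\lambda+\frac1\gamma\Big)^{-1},\qquad q=\max\big\{|1-\beta h(\mu_f)|,\ |1-\beta h(L_f)|\big\},
$$

so that $h(\mu_f)=\mu$.

**An example.** Take one team and one device, with $d=1$, $f(\theta)=a\theta^2/2$ and $x^0\ne0$. Let $\alpha\le\frac1{a+\lambda}$ and $\eta\le\frac1{\lambda+\gamma}$. Then $\phi(x)=h(a)x^2/2$. In both inner loops, the iterates themselves satisfy (13) with equality and with $b=G=0$. Therefore

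$$
x^{t+1}=(1-\beta c)x^t\quad\text{for a constant $c$ with}\quad(1-\epsilon)^2h(a)\le c\le h(a). \tag{18}
$$

### D.1 Strongly convex case

**Proposition 2.** *Let the losses be $L_f$-smooth and $\mu_f$-strongly convex. Assume the printed conditions $\gamma>2\lambda>4L_f$, $\alpha_{i,j}\le\frac1{L_f+\lambda}$, $\eta_i\le\frac1{2(\lambda+\gamma)}$ and $\beta\le\frac\mu{4\gamma}$. For $x^0\neq x^*$, consider the bound*

$$
\|x^T-x^*\|^2\le2(1-\beta)^T\|x^0-x^*\|^2.
$$

1. *If $q^2>1-\beta$, it fails for a quadratic loss, for all large $T,K,L$. This is always the case when $\mu\le\frac12$.*
2. *If $q^2\le1-\beta$, it holds for all $K,L\ge CT$, where $C$ does not depend on $T$.*

*Proof.* Note that $\beta<\frac14$, since $\mu<\gamma$. For the first part, use (18) with the value $a\in\{\mu_f,L_f\}$ that attains $q$. Then $(1-\beta c)^2\to q^2$ as $K,L\to\infty$. If $\mu\le\frac12$, then $q^2>1-2\beta\mu\ge1-\beta$.

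For the second part, expand $P$ at $(y,w(y),\theta(y))$, where its gradient is $(\nabla\phi(y),0,0)$. For an increment $(z,p,u)$, the first-order remainder lies between the values of

$$
\tfrac12\operatorname{avg}_i\operatorname{avg}_j\big(a\|u_{i,j}\|^2+\lambda\|u_{i,j}-p_i\|^2+\gamma\|p_i-z\|^2\big)
$$

at $a=\mu_f$ and at $a=L_f$. The minimum of this form over $(p,u)$ is $h(a)\|z\|^2/2$. By Proposition 1, the map $y\mapsto y-\beta\nabla\phi(y)$ is therefore $q$-Lipschitz.

Lemma 3 and (15) use no condition on $\beta$. With $X^t=\|x^t-x^*\|$, they give

$$
X^{t+1}\le\sqrt{1-\beta}\,X^t+3\beta\epsilon\big(G(x^*)+\gamma X^t\big).
$$

Put $B=3\beta\epsilon(G(x^*)+2\gamma X^0)$. By (7), taking $K,L\ge CT$ for a suitable $C$ ensures $TB\le0.4(1-\beta)^{T/2}X^0$. Induction then gives $X^t\le(1-\beta)^{t/2}X^0+tB\le2X^0$ for $t\le T$. In particular, $X^T\le1.4(1-\beta)^{T/2}X^0$. ∎

### D.2 Non-convex case

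Let $\beta\le\frac1{4\gamma}$. In the example, with $h=h(a)$, equation (18) gives, for any $K$ and $L$,

$$
\sum_{t<T}\|\nabla\phi(x^t)\|^2\ge h^2(x^0)^2\sum_{t<T}(1-\beta h)^{2t}\ \xrightarrow[T\to\infty]{}\ \frac{\Delta}{\beta(1-\beta h/2)}>\frac\Delta\beta .
$$

So the bound $\Delta/(\beta T)$ fails for large $T$. To make the loss non-convex, add $a(1-\cos\theta_2)$ in a second coordinate that starts at $0$. This coordinate never moves.

The bound fails only by a small factor. In the setting of Theorem 2, (16) and (17) bound $S$ independently of $T,K,L$. Hence $R=O(\epsilon^2T^2)$. Since $|\sqrt A-\sqrt S|\le\sqrt R$, we have $S=A+O(\epsilon T)$, and (16) becomes

$$
A\le\frac{\Delta}{\beta(1-\beta L_f/2)}+O(\epsilon T).
$$

Here $\beta L_f/2<\frac1{32}$. So if $\Delta>0$ and $\epsilon T$ is below a suitable positive constant, then

$$
\mathbb E\|\nabla\phi(x^{\tilde t})\|^2\le\frac{32}{31}\cdot\frac{\Delta}{\beta T}.
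$$

By (7), inner loops of length $O(\log T)$ again suffice.
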